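# How Much Interaction Does Bayesian Hierarchical Clustering Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interactive hierarchical clustering combines the geometry of the data with a user's answers about small subtrees. We determine how fast its error can fall when the data and the target hierarchy come from a Dirichlet diffusion tree with divergence function $c/(1-t)$. In dimension $d<\pi^2c/3$, small error requires a number of queries proportional to the size of the data set. In dimension $d>\pi^2c/3$, the number of queries need not grow with the data set at all. There, $q$ well-chosen queries give triplet distance about $q^{-\beta}$, and $q$ random queries give about $q^{-\beta/(1+\beta)}$, for an explicit $\beta=\beta(c,d)\in(0,2]$. Both exponents are optimal, and the first is attained in polynomial time.

## 1 Introduction

A hierarchy on $n$ items can be learned from a user alone, but this takes about $n\log n$ answers. Even a rough approximation takes $\Omega(n)$, since nothing is known about an item that the user has never seen.

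Vikram and Dasgupta (2016) proposed letting the data do most of the work. They model the data by a Dirichlet diffusion tree (DDT), condition on the user's triplet constraints, and sample from the posterior. Their experiments suggest that a few answers go a long way, and that selected queries do better than random ones. How many answers does the geometry actually save? And how much is gained by selecting the queries?

We answer both questions for their model, in the following setting.

- Points $x_1,\dots,x_n\in\mathbb R^d$ and a binary hierarchy $T^*$ are drawn from a DDT with divergence function $c/(1-t)$. The machine sees the points.
- A query is a set $S$ of at most $s$ points, where $s\ge3$ is a constant. Its answer is the restriction $T^*|_S$.
- The machine outputs a tree $T$. Its error is the *triplet distance* $\mathrm{TD}(T^*,T)$, the fraction of triplets of $T^*$ that are missing from $T$.

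Let $R_{\rm act}(n,q)$ be the least expected error of a scheme that chooses its queries adaptively and makes at most $q$ of them in expectation. Let $R_{\rm rand}(n,q)$ be the least expected error given $q$ independent, uniformly random queries of size $s$.

Our upper bounds use only three-point queries. For these, accepting or correcting a displayed subtree already reveals $T^*|_S$. Our lower bounds allow the full answer, so they also cover a user who reports just one triplet from it.

#### The error rates

Write $\psi$ for the digamma function, and put $d_0=\pi^2c/3$.

**Theorem 1.** *Fix $c>0$, $d\ge1$ and $s\ge3$.*

*(a) If $d<d_0$, there is $\epsilon_0>0$ such that $R_{\rm act}(n,\epsilon_0n)\ge\epsilon_0$ for all large $n$.*

*(b) If $d>d_0$, let $\theta_*\in(0,1)$ be the unique solution of $2c\,[\psi(1)-\psi(\theta)+\theta\psi'(\theta)]=d$, and set*
$$\beta=\min\left\{2,\ \frac{2c\,\psi'(\theta_*)}{d}-1\right\}>0 .$$
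*For every $\epsilon>0$ there is a constant $C$ such that, whenever $q\ge2$ and $n\ge q^C$,*
$$\frac{q^{-\beta-\epsilon}}{(\log n)^C}\ \le\ R_{\rm act}(n,q)\ \le\ Cq^{-\beta+\epsilon},$$
$$\frac{q^{-\beta/(1+\beta)-\epsilon}}{(\log n)^C}\ \le\ R_{\rm rand}(n,q)\ \le\ Cq^{-\beta/(1+\beta)+\epsilon}.$$
*The upper bound on $R_{\rm act}$ is attained by a scheme that runs in time polynomial in $n$.*

Thus reaching error $\varepsilon$ takes about $\varepsilon^{-1/\beta}$ selected queries, or $\varepsilon^{-1-1/\beta}$ random ones. In every dimension above the threshold, selection saves a factor of about $1/\varepsilon$. The experiments of Vikram and Dasgupta use $c=1$, for which the threshold lies between dimensions 3 and 4:

| dimension | 4 | 10 | 15 | $\ge23$ |
|---|---|---|---|---|
| exponent for selected queries | 0.013 | 0.51 | 1.06 | 2 |
| exponent for random queries | 0.013 | 0.34 | 0.51 | 2/3 |

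We also show that one exact sample from the triplet-constrained posterior achieves both upper bounds, given the corresponding queries. This is the distribution that their sampler targets.

#### The querying strategy

The scheme refines a grid over the data, and stops refining a cube when the points it tests there belong to one cluster. The difficulty is that a light cluster can hide inside a heavy one, where uniformly drawn points will miss it. We therefore thin the data first, keeping one point per cell of a much finer grid. A cluster of mass $m$ then has a share of the remaining points roughly proportional to $m^{\theta_*}$ instead of $m$. This makes hidden clusters cheap enough to find that the scheme meets the lower bound in every dimension above $d_0$.

### 1.1 Other related work

Without geometry, exact recovery takes $\Theta(n\log n)$ adaptive triplet queries (Kannan et al., 1996; Emamjomeh-Zadeh and Kempe, 2018). Learning to error $\varepsilon$ from sampled triplets takes $n/\varepsilon$ samples in the worst case, up to logarithms (Avdiukhin et al., 2023). Dasgupta and Luby (2017) give general bounds for learning from partial corrections. The closest Bayesian analysis is that of Tosh and Dasgupta (2018), who prove consistency of a query-by-committee rule and give rates in terms of a shrinkage coefficient. We know of no earlier query bound for the DDT that is independent of $n$, and of no lower bound.

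For flat clusterings with a margin, $O(\log n)$ queries suffice (Ashtiani et al., 2016; Bressan et al., 2020). DDT clusters have no such margin. Castro and Nowak (2008) compare active and passive exponents in classification. Mossel (2004) studies a different phase transition, in the amount of sequence data needed to recover a tree without queries.

We borrow several techniques. Refining cells until their labels look pure is the idea of cluster-based active learning (Dasgupta and Hsu, 2008; Urner et al., 2013). Lemma 3 uses the embedded branching process method (see Biggins, 1977), and the lower bounds follow the pattern of Assouad (1983).

## 2 The diffusion tree at large sample sizes

We scale the diffusion variance to 1. Distances are in the sup norm, and $\log$ has base 2. The letter $C$ denotes constants that depend only on fixed parameters.

### 2.1 Blocks and particles

Change time by $t=1-4^{-\tau}$, so that $\tau\in[0,\infty)$, and let $c'=c\ln4$. The points that still share a path at time $\tau$ form a *block*. In the DDT (Neal, 2003), a block of size $k$ splits into two given parts of sizes $i$ and $k-i$ at rate
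$$c'\,\frac{(i-1)!\,(k-i-1)!}{(k-1)!}. \tag{1}$$
Its total splitting rate is $c'H_{k-1}$, where $H_k$ is the harmonic number. Given the genealogy, blocks move independently. The displacement from time $\sigma$ to time $\tau$ is $N(0,(4^{-\sigma}-4^{-\tau})I)$.

This genealogy is the continuous-time critical beta-splitting tree, run at speed $c'$. We use its representation as a homogeneous fragmentation (Aldous and Janson, 2024, Section 4; Bertoin, 2006, Chapter 3), which says the following.

The paths of the points are independent draws from a random *population*. At time $\tau$, the population consists of countably many *particles* $u$, with masses $m_u$ summing to 1 and positions $X_u$. A point lies in $u$ with probability $m_u$. Each particle splits into fractions $x$ and $1-x$ at rate $c'\,dx/(x(1-x))$, for $0<x\le1/2$.

Let $\mathcal F_\tau$ be the history of the population up to time $\tau$. Given $\mathcal F_\tau$, the futures of the particles are independent copies of the whole process, with masses scaled by $m_u$ and displacements by $2^{-\tau}$. For $\theta>0$, summing over time-$\tau$ particles,
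$$\mathbb E\sum_u m_u^\theta=2^{\tau\kappa(\theta)},\qquad \kappa(\theta)=2c\,[\psi(1)-\psi(\theta)]. \tag{2}$$
If $2^{-\xi_\tau}$ is the mass of the particle containing a given point, then $\xi$ is a subordinator with $\mathbb E\,2^{(1-\theta)\xi_\tau}=2^{\tau\kappa(\theta)}$. In particular, $\xi_\tau/\tau\to-\kappa'(1)=d_0$ almost surely.

Suppose two time-$\tau$ particles $u,v$ were already separate at time $\sigma\le\tau$. Bounding the Gaussian density gives, for $R\ge1$,
$$\Pr\big(|X_u-X_v|\le R2^{-\tau}\mid\text{genealogy}\big)\le CR^d\,2^{-d(\tau-\sigma)}. \tag{3}$$

### 2.2 When particles fill space

Define $f(a)=\min_{\theta>0}(\theta a+\kappa(\theta))$. The minimizer solves $a=-\kappa'(\theta)$, and $f$ is smooth with $f'(a)=\theta$. On $[d_0,\infty)$, the function $f$ increases from $d_0$ to infinity. So when $d>d_0$, there is a unique $a_*>d_0$ with $f(a_*)=d$. Its minimizer is the $\theta_*$ of Theorem 1, and $\beta=\min\{2,a_*/d-1\}$.

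Roughly $2^{f(a)\tau}$ particles have mass $2^{-a\tau}$ at time $\tau$. Those of mass $2^{-a_*\tau}$ are thus just numerous enough to fill space at resolution $2^{-\tau}$.

**Lemma 2.** *Let $d>d_0$ and $\lambda=\kappa(\theta_*)/(\theta_*a_*)$. Then*
$$1-\theta_*\le\lambda<1,\qquad \theta_*(1+\lambda)=d/a_*<1,\qquad \lambda d=(1+\lambda)\kappa(\theta_*).$$

*Proof.* The equalities follow from $d=\theta_*a_*+\kappa(\theta_*)$. For the inequalities, expand
$$\frac{\kappa(\theta_*)}{2c}=\sum_{k\ge0}\frac{1-\theta_*}{(k+1)(k+\theta_*)},\qquad \frac{\theta_*a_*}{2c}=\sum_{k\ge0}\frac{\theta_*}{(k+\theta_*)^2}.$$
The ratio of corresponding terms lies in $[1-\theta_*,(1-\theta_*)/\theta_*)$, and hence so does $\lambda$. Finally, the first sum equals $1/\theta_*+\psi(1)-\psi(1+\theta_*)<1/\theta_*$, while the second exceeds $1/\theta_*$. ∎

**Lemma 3.** *Fix a compact interval $I\subset(d_0,\infty)$ and $\gamma,A>0$. For all large $\Delta$, all $a\in I$ and any fixed grid of side $2^{-\Delta}$, the following holds with probability at least $1-2^{-A\Delta}$. At least $2^{(\min\{f(a),d\}-\gamma)\Delta}$ cubes contain the position of a time-$\Delta$ particle of mass at least $2^{-a\Delta}$.*

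*Proof.* See Appendix A. ∎

## 3 Choosing the queries

In this section $d>d_0$. Fix $\theta$ slightly larger than $\theta_*$, and set
$$p=\theta(1+\lambda)<1,\qquad \bar p=\max\{p,1/3\},\qquad b=\frac1{1+\theta},\qquad a=-\kappa'(\theta).$$
As $\theta\downarrow\theta_*$, we have $\bar p\to1/(1+\beta)$. Abbreviate $\kappa=\kappa(\theta)$. Lemma 2 and monotonicity give
$$2b-1=\frac{1-\theta}{1+\theta}\le\lambda\le\frac{1-\theta}{\theta},\qquad \eta:=\lambda d-(1+\lambda)\kappa>0,\qquad f(a)<d. \tag{4}$$

Fix a small $\delta>0$, then a large integer $C_1$, then a much larger integer $C_2$. The accuracy of the scheme is controlled by an integer $L\to\infty$. Put
$$J=C_1L,\qquad K=C_2L,\qquad N=2^{aK},$$
and assume $n\ge2^{3L}N$.

### 3.1 The scheme

Set aside disjoint batches of data points, chosen by index. The *sample* has Poisson size with mean $N$. For each $i=0,\dots,L$, a batch of *round-$i$ anchors* has Poisson size with mean $2^i$. The remaining points are *fresh*.

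If the batches need more than $4N$ points, output any tree. This has probability $e^{-\Omega(N)}$, so in the analysis we may take the batches from an unlimited supply. Given the population, they are then independent Poisson processes.

Call the cubes of a grid of side $2^{-K}$ *fine*. The *pool* consists of the first sample point in each occupied fine cube.

The machine maintains the restriction of $T^*$ to a growing set of *registered* points. A leaf can be inserted in a known binary tree of size $k$ with $O(\log k)$ three-point queries (Emamjomeh-Zadeh and Kempe, 2018). So registering a point costs $O(L)$ queries.

**Round $i$.** Set
$$r=2^i,\qquad w=r^22^{-3L},\qquad N_j=(Nw)^\theta\,2^{\kappa(K-j)}.$$
Register this round's anchors. Call two other points *equivalent* if the smallest cluster of $T^*$ containing both has none of these anchors. The equivalence classes are disjoint clusters, and the machine knows which registered points are equivalent.

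Use nested dyadic grids of side $\ell_j=2L\,2^{-j}$, for $0\le j\le J$. For a cube $B$ of level $j$, let $3B$ and $5B$ be its concentric enlargements. Let $\nu_B$ be the number of pool points in $3B$, divided by $N_j$. To *visit* $B$:

1. Draw $\lceil\nu_B^{\,b}\rceil$ pool points from $3B$, uniformly and independently, and register them.
2. If $j<J$, and either $5B$ contains an anchor or the drawn points are not all equivalent, visit the $2^d$ children of $B$.

The round starts by visiting the level-0 cubes that touch the origin. The *representative* of a fresh point is the first point drawn at the smallest visited cube containing it. The round *fails* for that point if its representative is missing or is not equivalent to it.

**The output.** Begin with all fresh points in one group. For $i=0,\dots,L$, divide each group according to the classes of its members' round-$i$ representatives. Arrange the subgroups as those classes are arranged in the registered tree. Points without representatives go into arbitrary subgroups. Finally, complete the result arbitrarily to a binary tree on all $n$ points.

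All of this takes time polynomial in $n$.

### 3.2 The pool and the neighbors of a particle

Fix a round, and put $W=r^{1-p}w^{-p}$. Since $rw\le1$ and $r\le2^L$,
$$r\le r^{1-\theta}w^{-\theta}\le W\le2^{3\bar pL},\qquad wW\ge2^{-3L}. \tag{5}$$

Consider the batches together with one fresh point $x$. Call the outcome *tame* if, for every $j\le K$, each of these points is within $L2^{-j}$ of the position of its time-$j$ particle. By Gaussian tails, this holds except with probability $2^{-\Omega(L^2)}$.

For a time-$j$ particle $u$, let $O_u$ be the number of fine cubes occupied by its sample points. Put
$$G_u=O_u/N_j,\qquad g_u=(m_u/w)^\theta .$$
The particle has at most $G_uN_j$ pool points. The next lemma describes the effect of thinning.

**Lemma 4.** *Let $j\le J$.*

*(a) Given $\mathcal F_j$, the variables $G_u$ are independent, and $\mathbb E[G_u\mid\mathcal F_j]\le Cg_u$.*

*(b) With probability at least $1-C2^{-3L}$, the time-$j$ particle $u$ containing $x$ has at least $2^{-\delta L}g_uN_j$ pool points.*

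Call distinct time-$j$ particles *neighbors* if their positions are within $6\ell_j$. For an ancestor $z$ of $u$ at an integer time before $j$, let $\mathcal N(u,z)$ be the set of neighbors whose last integer-time common ancestor with $u$ is $z$. Define
$$F_u=\sum_z\mathbf 1[z\text{ contains an anchor}]\sum_{v\in\mathcal N(u,z)}G_v .$$
This will bound the amount of pool near $u$ that belongs to other classes.

**Lemma 5.** *For $j\le J$, summing over time-$j$ particles,*
$$S_j:=\mathbb E\sum_u(g_u+G_u)F_u^\lambda\le CL^dW, \tag{6}$$
$$\mathbb E\sum_uG_u\,\mathbf 1[u\text{ or a neighbor of }u\text{ contains an anchor}]\le CL^dW. \tag{7}$$
*Moreover, $S_J\le2^{-3L}$.*

Both lemmas are proved in Appendix A.

### 3.3 The cost and accuracy of a round

The exponent $b$ is chosen so that $S_j$ controls both the queries spent and the errors made at level $j$.

**Lemma 6.** *A round registers at most $L^{O(1)}W$ points in expectation. It fails for a given fresh point with probability at most $2^{O(\delta)L}\,wW$.*

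*Proof.* At most $4N$ points are ever registered, so we may ignore outcomes that are not tame. Tameness has two consequences for a level-$j$ cube $B$ and a point $y\in3B$ with time-$j$ particle $u$.

- If $5B$ has no anchor, then $u$ has no anchor.
- If $u$ has no anchor, then all its points are equivalent to $y$, and at most $F_uN_j$ pool points of $3B$ are inequivalent to $y$. Indeed, any such point lies in a neighbor of $u$, and their common ancestor contains an anchor.

*Cost.* The anchors and the level-0 visits cost at most $r+C(1+w^{-\theta})\le CW$ in expectation. A child $B'$ of $B$ has $3B'\subset3B$, so $\nu_{B'}\le C\nu_B$. The draws at the children of $B$ therefore number at most $C(1+\nu_B^{\,b})$. We charge them to $B$.

At each level, the cubes with an anchor in $5B$ are charged at most $C\sum_B(1+\nu_B)$. By (7), this has expectation at most $Cr+CL^dW$.

Now suppose $5B$ has no anchor, and write $\nu=\nu_B$. There is no charge unless $\nu>1$. For each equivalence class, let $\nu_+N_j$ be the number of its pool points in $3B$, and let $\nu_-=\nu-\nu_+$. The draws disagree with probability at most $\nu^b\sum_{\rm classes}\nu_+\nu_-/\nu^2$. By (4), the expected charge is at most
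$$C\nu^{2b-2}\sum\nu_+\nu_-\ \le\ C\nu^{2b-1-\lambda}\sum\nu_+\nu_-^\lambda\ \le\ C\sum\nu_+\nu_-^\lambda .$$
A pool point in particle $u$ contributes at most $F_u^\lambda/N_j$ to the last sum, and it lies in $3B$ for only $3^d$ cubes of level $j$. So the expected total at this level is at most $C\,\mathbb E\sum_uG_uF_u^\lambda\le CS_j$. Summing over levels proves the first claim.

*Accuracy.* Put $\chi=(1-\theta)/\theta$. For $\nu=\nu_++\nu_-$ with $\nu_+>0$, and $k=\lceil\nu^b\rceil$, we claim that
$$(\nu_-/\nu)^k\le C\,\nu_-^\lambda\,\nu_+^{-\chi}. \tag{8}$$
Since $\nu_-/\nu\le(\nu_-/\nu)^\lambda$, it suffices to show $\nu_+^\chi(\nu_-/\nu)^{k-1}\le C\nu^\lambda$. If $\nu\le1$, this follows from $\chi\ge\lambda$. If $\nu>1$, then $k-1\ge\nu^b/2$, and the left side is at most
$$\nu_+^\chi\exp(-\nu_+\nu^{b-1}/2)\le C\nu^{(1-b)\chi}=C\nu^{(1-\theta)/(1+\theta)}\le C\nu^\lambda .$$

Now take a fresh point $x$. Its time-$J$ particle contains an anchor with probability at most $r2^{J\kappa(2)}\le2^{-3L}$, because $\kappa(2)<0$ and $C_1$ is large. Discard this event, and the exceptional events of Lemma 4(b).

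Let $B$ be the level-$j$ cube containing $x$, let $u$ be the time-$j$ particle of $x$, and define $\nu_\pm$ using the class of $x$. The visits along $x$ can stop at $B$ only if $j=J$ or $5B$ has no anchor. In either case $u$ has no anchor, and its pool points lie in $3B$. Hence $\nu_+\ge2^{-\delta L}g_u$ and $\nu_-\le F_u$.

For $j<J$, stopping at $B$ with a wrong representative requires every draw to be inequivalent to $x$. By (8), this has probability at most
$$C2^{\chi\delta L}\,\mathbb E\sum_um_ug_u^{-\chi}F_u^\lambda=C2^{\chi\delta L}\,w\,\mathbb E\sum_ug_uF_u^\lambda\le C2^{\chi\delta L}wS_j .$$
For $j=J$, the first draw is wrong with probability $\nu_-/\nu\le(\nu_-/\nu_+)^\lambda$. Since $p<1$ and $w\le1$, we have $m_ug_u^{-\lambda}\le g_u$. So this level contributes at most $2^{\delta L}S_J$. Adding these terms and using (5) and Lemma 5 finishes the proof. ∎

### 3.4 The upper bounds in Theorem 1

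**Selected queries.** Take three fresh points $x,y,y'$. Consider the first round in which they are not all equivalent. If no round up to and including this one fails for any of them, the output has the correct triplet, because classes are disjoint clusters. So an error requires one of two events:

- The three points are equivalent in round $L$.
- Some round $i$ fails for one of them, and either $i=0$ or they are equivalent in round $i-1$.

Condition on the population and the path of $x$. Both $y$ and $y'$ are equivalent to $x$ only if they leave its path strictly later than every anchor. With $k$ anchors, exchangeability bounds the probability of this by $1/\binom{k+2}2$. Averaging over the Poisson variable $k$ gives at most $2/r^2$. Under our conditioning, this event for round $i-1$ is independent of the failure of round $i$ for $x$.

Triples that are not entirely fresh form a fraction at most $12N/n\le C2^{-3L}$. By Lemma 6 and (5),
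$$\mathbb E\,\mathrm{TD}(T^*,T)\le C4^{-L}+\sum_{i=0}^L2^{O(\delta)L}\,\frac{wW}{r^2}\le2^{-(3-3\bar p-O(\delta))L}. \tag{9}$$
The expected number of queries is at most $2^{(3\bar p+\delta)L}$. Take the largest $L$ for which this is at most $q$. The requirement on $n$ becomes $n\ge q^C$. Since $(1-\bar p)/\bar p\to\beta$ as $\theta\downarrow\theta_*$, the bound on $R_{\rm act}$ follows.

**Random queries.** We use the scheme as a short description of $T^*$, with penalized selection in the style of Barron and Cover (1991). Fix the data and the scheme's random choices. The scheme is then a ternary decision tree. Its leaves $\ell$ have depths $k_\ell$ and outputs $T_\ell$, with $\sum_\ell3^{-k_\ell}\le1$.

Choose a random triple from each of the $q$ queries, and let $M_\ell$ count the mistakes of $T_\ell$ on these triples. Output the tree at the leaf $\hat\ell$ minimizing $M_\ell+k_\ell\ln3$.

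Condition on $T^*$, and write $e_\ell=\mathrm{TD}(T^*,T_\ell)$. Since $M_\ell$ is binomial, $\mathbb E\exp(-M_\ell)\le\exp(-qe_\ell/2)$. Therefore
$$\mathbb E\sum_\ell\exp\big(qe_\ell/2-M_\ell-k_\ell\ln3\big)\le1 .$$
Let $\ell^*$ be the leaf reached by truthful answers. Keeping only the term $\hat\ell$ and applying Jensen's inequality,
$$\tfrac q2\,\mathbb E\,e_{\hat\ell}\le\mathbb E[M_{\hat\ell}+k_{\hat\ell}\ln3]\le qe_{\ell^*}+k_{\ell^*}\ln3 .$$
Take $L=\lfloor(\log q)/3\rfloor$ and average. By (9) and the bound on the number of queries, the expected error is at most $Cq^{-(1-\bar p)+O(\delta)}$. Since $1-\bar p\to\beta/(1+\beta)$, the bound on $R_{\rm rand}$ follows. ∎

**Posterior sampling.** In either setting, let $T'$ be drawn from the DDT posterior constrained by the answers received. Given everything the machine has seen, $T'$ and $T^*$ have the same law. Since TD is a metric on binary trees,
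$$\mathbb E\,\mathrm{TD}(T^*,T')\le2\,\mathbb E\,\mathrm{TD}(T^*,T).$$
So the posterior sample attains the same exponents.

## 4 Limits of interaction

### 4.1 Swaps that leave the data unchanged

Fix a small $\delta>0$ and a large time $\tau$. Assume $n\ge2^{C\tau}$, and put $h=1/\ln n$. A *configuration* $\omega$ records the genealogy of the $n$ points with its split times. It also records the positions at the splits, at times $\tau$ and $\tau+h$, and at the leaves.

Call two time-$\tau$ blocks $U,U'$ *swappable* if:

1. Neither splits during $[\tau,\tau+h]$.
2. Their four positions at times $\tau$ and $\tau+h$ are within $3\sqrt h\,2^{-\tau}$ of each other.
3. Either their sizes are within a factor $e^{4\delta}$, or they were in one block at time $\tau-h$.

To *swap* them, exchange their ancestries. Split times and positions up to time $\tau$ stay at the same nodes of the unlabeled tree. The motion of every point from time $\tau+h$ onward is unchanged. For fixed sets $U,U'$, this is an involution that preserves the data and the underlying Lebesgue measure.

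We claim that a swap multiplies the density of $\omega$ by at least
$$\rho=2^{-O(\delta)\tau}/C .$$
Only two Gaussian transition factors change. Their variance is of order $h4^{-\tau}$, so by condition 2 they change by a bounded factor.

The product of the rates (1) over all splits telescopes to a constant. The density of the genealogy is therefore proportional to
$$\exp\Big(-c'\int_0^\infty\sum_{\text{blocks }Y\text{ at time }\sigma}H_{|Y|-1}\,d\sigma\Big).$$
Say $|U|\le|U'|$. At each time before $\tau$, at most one block grows, and its term increases by at most $(|U'|-|U|)/|U|$. In the first case of condition 3, the integral thus increases by $O(\delta\tau)$. In the second case, it increases by at most $hH_n=O(1)$. This proves the claim.

**Lemma 7.** *Let $\mathcal A(\omega)\subseteq\mathcal B(\omega)$ be families of pairs of time-$\tau$ blocks, with no block in more than $M$ pairs of $\mathcal B(\omega)$. Suppose that each pair in $\mathcal A(\omega)$ is swappable, and still belongs to $\mathcal B$ after it is swapped. Suppose also that its swap changes a fraction of the triplets lying in $[w,w']$. Put $V=\mathbb E|\mathcal A|$. Then*
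$$R_{\rm act}(n,q)\ge\frac{\rho wV}{12M}\ \text{ if }q\le\frac V{2Ms},\qquad R_{\rm rand}(n,q)\ge\frac{\rho wV}{12M}\ \text{ if }q\le\frac1{2s^3w'} .$$

*Proof.* Run the scheme with the same random choices before and after a swap. Call the pair *unnoticed* if all the answers agree.

A noticed pair contains a queried point, so in expectation at most $Msq$ pairs of $\mathcal A$ are noticed. With random queries, each pair is noticed with probability at most $qs^3w'$. Under either hypothesis, the expected number of unnoticed pairs in $\mathcal A$ is at least $V/2$.

For a pair $P=\{U,U'\}$, write $\omega^P$ for the swapped configuration. Let $e_P(\omega)$ be the fraction of all triples that both meet $U\cup U'$ and are wrong in the output. An unnoticed swap leaves the output unchanged, so $e_P(\omega)+e_P(\omega^P)\ge w$. Sum over pairs, and change variables in the second term:
$$\frac{wV}2\le(1+\rho^{-1})\,\mathbb E\sum_{P\in\mathcal B(\omega)}e_P(\omega)\le\frac{6M}\rho\,\mathbb E\,\mathrm{TD}(T^*,T).$$
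The last step holds because a triple meets at most $3M$ pairs of $\mathcal B(\omega)$. ∎

### 4.2 The lower bounds in Theorem 1(b)

We give two families of swaps, one for each term in the definition of $\beta$. The symbols $\gtrsim$, $\lesssim$ and $\approx$ hide factors $2^{O(\delta)\tau}(\log n)^{O(1)}$.

#### Close relatives

Since $\xi_\tau/\tau\to d_0$, the block of a given point at time $\tau-h$ has size in $[n2^{-(d_0+\delta)\tau},n2^{-(d_0-\delta)\tau}]$ with probability at least $1/2$. The expected number of such blocks is therefore $\gtrsim2^{d_0\tau}$.

Splits leaving at least a third of a block on each side occur at rate at least $1/C$. The total splitting rate of a block is at most $C/h$. So with probability at least $h^2/C$, such a block undergoes two of these balanced splits before time $\tau$, and no others before $\tau+h$. With a further constant probability, the three pieces satisfy condition 2.

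In that event, put in $\mathcal A$ the two pairs containing the piece that separated first. Let $\mathcal B$ contain all pairs descended from a time-$(\tau-h)$ block that has exactly three pieces at time $\tau$. Each swap in $\mathcal A$ changes exactly the triples with one point in each piece. Lemma 7 applies with
$$M=2,\qquad V\gtrsim2^{d_0\tau},\qquad w\approx w'\approx2^{-3d_0\tau}. \tag{10}$$

#### Distant relatives

With probability $\gtrsim1$, the first split occurs before time 1, within distance 1 of the origin, and has sides whose sizes are within a factor $e^\delta$. Condition on such a split. The two sides can then be generated as samples from two independent, identically distributed populations of mass 1 started at the split.

In either population, call a time-$\tau$ particle *useful* if its position is in $[-\tau,\tau]^d$ and its mass is between
$$m_-=2^{-a_*\tau}\quad\text{and}\quad m_+=2^{-(a_*-3\delta/\theta_*)\tau}.$$
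By Lemma 3, particles of mass at least $m_-$ occupy at least $2^{(d-\delta)\tau}/C$ cubes of side $2^{-\tau}$ in expectation. By (2), the expected number heavier than $m_+$ is at most $2^{(d-3\delta)\tau}$. The expected number of mass at least $m_-$ outside $[-\tau,\tau]^d$ is at most $C2^{a_*\tau}e^{-\tau^2/3}$. Hence useful particles occupy $\gtrsim2^{d\tau}$ cubes in expectation.

Divide space into *cells* of side $\sqrt h\,2^{-\tau}$. The *type* of a useful particle $u$ is its cell together with $\lfloor\delta^{-1}\ln m_u\rfloor$. There are $\lesssim2^{d\tau}$ possible types. Let $\pi_y$ be the probability that type $y$ occurs in one population. By independence and Cauchy–Schwarz, the expected number of types occurring in both is
$$\sum_y\pi_y^2\ge\frac{(\sum_y\pi_y)^2}{\text{number of types}}\gtrsim2^{d\tau}.$$

For each shared type, choose one particle from each population. As $n\ge2^{C\tau}$, both of their blocks have sizes within a factor $e^\delta$ of their means with probability at least $1/2$. Given the history up to time $\tau$, conditions 1 and 2 hold with probability at least $1/C$.

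Call a time-$\tau$ block *large* if its size is at least $nm_-/4$. Call a pair of large blocks *good* if they are swappable, share a cell, have sizes at most $nm_+$, and are separated by a root split with at least $n/3$ points on each side. Each cell has $O(\tau/\delta)$ types. So the expected number $V_0$ of cells containing a good pair satisfies $V_0\gtrsim2^{d\tau}$, and this remains true without the conditioning.

By Jensen's inequality and (2), $\mathbb E\sum_U(|U|/n)^{\theta_*}\le2^{\tau\kappa(\theta_*)}$. The expected number of large blocks is therefore at most $4\cdot2^{d\tau}$. Put $M=8\cdot2^{d\tau}/V_0$, and call a cell *crowded* if it has more than $M$ large blocks. In expectation, at most $V_0/2$ cells are crowded.

Let $\mathcal B$ consist of the pairs of large blocks that share an uncrowded cell, and let $\mathcal A$ consist of the good pairs among them. Swapping a good pair leaves every block in its cell, so it preserves $\mathcal B$.

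The swap changes every triple formed by a point of $U$ and, from each side of the root, a point outside $U\cup U'$. It changes no triple that avoids $U\cup U'$. Lemma 7 applies with
$$M\lesssim1,\qquad V\ge V_0/2\gtrsim2^{d\tau},\qquad w\approx w'\approx2^{-a_*\tau}. \tag{11}$$

#### Choosing the time

Both (10) and (11) have the form $V/M\gtrsim2^{x\tau}$ and $w\approx w'\approx2^{-y\tau}$. They give expected error $\gtrsim2^{-(y-x)\tau}$.

Choose $\tau$ just large enough for the relevant hypothesis of Lemma 7. This means $2^{x\tau}\approx q$ for selected queries, and $2^{y\tau}\approx q$ for random ones. Then $2^\tau\le(q\log n)^{O(1)}$, so our assumption $n\ge2^{C\tau}$ holds once $n$ exceeds a large power of $q$. We obtain
$$R_{\rm act}(n,q)\ge\frac{q^{-(y/x-1)-O(\delta)}}{(\log n)^{C}},\qquad R_{\rm rand}(n,q)\ge\frac{q^{-(1-x/y)-O(\delta)}}{(\log n)^{C}} .$$
The ratio $y/x$ is $3$ in (10) and $a_*/d$ in (11). The smaller of the two is $1+\beta$. This completes the proof of part (b). ∎

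### 4.3 Low dimension

Now let $d<d_0$, and let $\mu$ be the law of a data point given the population. We first check that $\mu$ has a density, by the usual size-biasing argument for cascades (Kahane and Peyrière, 1976). Splitting according to the time at which a second point leaves $x_1$,
$$\mathbb E\big[\mu\{x:|x-x_1|\le r\}\mid\xi\big]\le Cr^d\sum_{j\ge0}2^{dj-\xi_j}.$$
The series converges almost surely, because $\xi_j/j\to d_0>d$. By Fatou's lemma, $\mu$ has finite lower $d$-dimensional density at $\mu$-almost every point. Such a measure is absolutely continuous (Mattila, 1995, Theorem 2.12).

Let $u_1,u_2$ be the two heaviest particles at time 1, and let $\phi_1,\phi_2$ be their contributions to the density. Given $\mathcal F_1$, these are independent, and their means are positive multiples of Gaussian densities. So $\phi=\min\{\phi_1,\phi_2\}$ satisfies $\mathbb E\int\phi>0$. Choose $\zeta>0$ with $\Pr(\int\phi\ge\zeta)\ge\zeta$.

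Independently mark each data point of $u_i$, located at $x$, with probability $\phi(x)/\phi_i(x)$. Given the population, the data and the marks, the paths of the points are independent. Each marked point is equally likely to be in $u_1$ or $u_2$. This remains true of the unqueried points after we reveal the paths of all queried points.

For three marked, unqueried points, each of the three possible triplets then has probability at least $1/4$. The output is wrong on them with probability at least $1/2$.

For large $n$, at least $\zeta n$ points are marked with probability at least $\zeta/2$. If $q\le\zeta^2n/(8s)$, more than $\zeta n/2$ points are queried with probability at most $\zeta/4$. So with probability at least $\zeta/4$, at least $\zeta n/2$ marked points are unqueried. The expected error is $\Omega(\zeta^4)$, which proves part (a). ∎

## 5 Future Work

Theorem 1 assumes that the target is drawn from the model, and it would be useful to know how the rates degrade when the user departs from it. Our constants are large and depend on $d$. We have not treated the boundary case $d=d_0$, or removed the factor $(\log n)^C$ from the lower bounds. For random queries, we do not know a polynomial-time method that attains the optimal exponent.

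## Appendix A. Proof Details

### Proof of Lemma 3

The count is monotone in $a$, and $f$ is continuous. So it suffices to treat one fixed $a$ and then use a finite net of $I$. Choose $a_1<a$ and $g>0$ with
$$\min\{f(a),d\}-\gamma/2<g<\min\{f(a_1),d\}.$$

*Success with constant probability.* The expected number of time-$t$ particles of mass at least $2^{-a_1t}$ is $\mathbb E[2^{\xi_t};\,\xi_t\le a_1t]$. The rate function of $\xi_t/t$, in base 2, is $x-f(x)$. Cramér's theorem, applied to short intervals just below $a_1$, shows that this expectation is at least $2^{(f(a_1)-o(1))t}$. Fix an integer $t_0$ for which it exceeds $2^{gt_0}$.

Every $t_0$ time units, retain the descendants of retained particles that have relative mass at least $2^{-a_1t_0}$. Thin them independently so that the mean offspring number is exactly $2^{gt_0}$. This gives a supercritical Galton–Watson process with bounded offspring, defined without reference to positions. By the Paley–Zygmund inequality, generation $k$ has at least $2^{gt_0k}/2$ members with probability bounded below uniformly in $k$.

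By (3), the expected number of ordered pairs in generation $k$ that share a cube of side $2^{-t_0k}$, including equal pairs, is at most
$$C\sum_{i=0}^k2^{gt_0(2k-i)}\,2^{-dt_0(k-i)}\le C2^{gt_0k}.$$
Here $i$ is the generation of the last common ancestor, and we used $g<d$. By Markov's inequality and Cauchy–Schwarz, generation $k$ occupies at least $2^{gt_0k}/C$ cubes with probability at least some $\rho_0>0$. This holds for all $k$ and all grids.

*Amplification.* Choose $A'$ with $(1-\rho_0)^{A'}\le2^{-2A}$, and put $\gamma'=(a-a_1)/3$. For a large constant $t'$, choose $t_1\in[t',t'+t_0)$ so that $\Delta-t_1$ is a multiple of $t_0$.

Starting at the root, follow the larger piece at every split until time $t_1$. The negative logarithm of its mass is a subordinator with jumps at most 1, so it has all exponential moments. The mass therefore stays above $2^{-\gamma'\Delta}$, except with probability $2^{-\omega(\Delta)}$.

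The number of splits along this line that shed a fraction at least $2^{-\gamma'\Delta}$ is Poisson, with mean at least $c't'(\gamma'\Delta-1)\ln2$. For large $t'$, it exceeds $A'\Delta$ except with probability $2^{-2A\Delta}$. Within each of the first $\lceil A'\Delta\rceil$ such pieces, again follow the larger piece until time $t_1$. Except with a further probability $2^{-\omega(\Delta)}$, this gives at least $A'\Delta$ distinct time-$t_1$ particles of mass at least $2^{-3\gamma'\Delta}$.

Run the first construction independently from each of them, until time $\Delta$. All runs fail with probability at most $2^{-2A\Delta}$. A successful run occupies at least $2^{g\Delta}/C$ cubes with particles of mass at least $2^{-3\gamma'\Delta-a_1\Delta}=2^{-a\Delta}$. ∎

### Proof of Lemma 4

Put $\Delta=K-j$. For a fine cube $Q$, let $\varphi_Q(x)$ be the probability that $N(x,4^{-K}I)$ lies in $Q$. Gaussian tails give
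$$\sum_Q\varphi_Q(x)^\theta\le C,\qquad\int\varphi_Q(x)^\theta\,dx\le C2^{-dK}.$$
Given $\mathcal F_K$, a time-$K$ particle $y$ has a sample point in $Q$ with probability at most
$$\min\{1,Nm_y\varphi_Q(X_y)\}\le\big(Nm_y\varphi_Q(X_y)\big)^\theta. \tag{12}$$

**(a)** Independence follows from the branching property and Poisson sampling. Sum (12) over $Q$ and over the descendants $y$ of $u$, and apply (2). This gives $\mathbb E[O_u\mid\mathcal F_j]\le C(Nm_u)^\theta2^{\kappa\Delta}=Cg_uN_j$.

**(b)** We show that $u$ occupies many fine cubes, and then that it has most of them to itself.

By (2), $\Pr(m_u<t)\le t^{1-\theta}2^{\kappa J}$. So $m_u\ge2^{-C_3L}$ except with probability $2^{-3L}$, for a constant $C_3$ that does not depend on $C_2$. Condition on $\mathcal F_j$ and on such a $u$. Define $a'$ by $m_u2^{-a'\Delta}=L^2/N$. Then
$$(a'-a)\Delta=aj+\log m_u-2\log L=O(L),$$
again with a constant that does not depend on $C_2$. For large $C_2$, the number $a'$ thus lies in a fixed compact subinterval of $(d_0,a_*)$, where $f<d$. Since $f'(a)=\theta$, Taylor's theorem gives
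$$f(a')\Delta\ge(\theta a'+\kappa)\Delta-CL^2/\Delta\ge\theta\log(Nm_u)+\kappa\Delta-\delta L/3$$
once $C_2$, and then $L$, are large.

Apply Lemma 3 to the future of $u$, with $\gamma=\delta/(3C_2)$. Except with probability $2^{-3L}$, its time-$K$ descendants of mass at least $L^2/N$ have positions in at least $2^{-2\delta L/3}g_uN_j$ fine cubes. All of these descendants contain sample points, except with probability $Ne^{-L^2}$. In a tame outcome, those points are within $L2^{-K}$ of the positions. Hence
$$O_u\ge(CL)^{-d}\,2^{-2\delta L/3}g_uN_j\ge2\cdot2^{-\delta L}g_uN_j .$$

Next, fix a fine cube $Q$. Given $\mathcal F_j$ and the genealogy, each time-$K$ position has density at most $C2^{dj}$. By (12) and (2), the conditional probability that $Q$ contains a sample point from outside $u$ is at most
$$\Pi=CN^\theta\,2^{(\kappa-d)\Delta}\sum_vm_v^\theta ,$$
where $v$ ranges over time-$j$ particles. The sample outside $u$ is conditionally independent of the sample inside $u$. By Markov's inequality, it reaches more than half of the $O_u$ cubes with probability at most $2\Pi$. Finally, $f(a)=\theta a+\kappa<d$ gives
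$$\mathbb E\,\Pi\le C2^{(f(a)-d)K+dJ}\le2^{-3L}$$
for large $C_2$. Every fine cube occupied by $u$ alone contributes a pool point of $u$. ∎

### Proof of Lemma 5

Put $D_{u,z}=\sum_{v\in\mathcal N(u,z)}m_v^\theta$. We first show that, for a particle $z$ at an integer time $\sigma<j$,
$$\mathbb E\Big[\sum_{u\subset z}m_u^\theta D_{u,z}^\lambda\ \Big|\ \mathcal F_\sigma\Big]\le CL^d\,m_z^p\,2^{-\eta(j-\sigma)}. \tag{13}$$

Let $y$ range over the descendants of $z$ at time $\sigma+1$, and put $Y_y=\sum_{u\subset y}m_u^\theta$. Average over positions first. By (3) and the concavity of $t^\lambda$, the left side of (13) is at most
$$CL^d\,2^{-\lambda d(j-\sigma)}\ \mathbb E\Big[\sum_yY_y\Big(\sum_{y'\ne y}Y_{y'}\Big)^\lambda\ \Big|\ \mathcal F_\sigma\Big].$$
Given $\mathcal F_{\sigma+1}$, the $Y_y$ are independent with means $m_y^\theta2^{\kappa(j-\sigma-1)}$. Using concavity again, the expectation is at most
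$$2^{(1+\lambda)\kappa(j-\sigma)}\,m_z^p\ \mathbb E\,Z^{1+\lambda},$$
where $Z$ is the sum of $m^\theta$ over the time-1 particles of a new population.

The last factor is finite. Indeed, grouping pairs of particles by the split that separates them gives
$$\mathbb E\,Z^2=2^{\kappa(2\theta)}+2c'\int_0^12^{t\kappa(2\theta)+2(1-t)\kappa(\theta)}\,dt\int_0^{1/2}\big(x(1-x)\big)^{\theta-1}dx<\infty .$$
This proves (13).

Given $\mathcal F_j$, the $G_v$ are independent of each other and of the numbers of anchors in the time-$j$ particles. A set of particles of total mass $m$ contains an anchor with probability at most $\min\{1,rm\}$. Since $t^\lambda$ is subadditive and concave, Lemma 4(a) gives
$$\mathbb E[(g_u+G_u)F_u^\lambda\mid\mathcal F_j]\le Cw^{-p}\sum_z\min\{1,rm_z\}\,m_u^\theta D_{u,z}^\lambda .$$
By (13),
$$S_j\le CL^dw^{-p}\sum_{\sigma<j}2^{-\eta(j-\sigma)}\ \mathbb E\sum_{z\text{ at time }\sigma}\min\{1,rm_z\}\,m_z^p .$$
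Bounding the minimum by $(rm_z)^{1-p}$, and using $\sum_zm_z=1$, proves (6). Bounding it instead by $rm_z$ gives
$$S_J\le CL^d\,2^{4L}\sum_{\sigma<J}2^{-\eta(J-\sigma)+\sigma\kappa(1+p)}.$$
Since $\eta>0$ and the value $\kappa(1+p)$ is negative, this is at most $2^{-3L}$ for large $C_1$.

For (7), use $\min\{1,rm\}\le(rm)^{1-\theta}$. Anchors in $u$ itself contribute at most
$$C\,\mathbb E\sum_ug_u(rm_u)^{1-\theta}=Cr^{1-\theta}w^{-\theta}.$$
For anchors in neighbors, let $m$ be the total mass of $\mathcal N(u,z)$. Then $m\le m_z$ and $m^\theta\le D_{u,z}$. Since $1-\theta=(1-p)+\theta\lambda$, it follows that $m^{1-\theta}\le m_z^{1-p}D_{u,z}^\lambda$. By (13), the contribution is at most
$$CL^d\,r^{1-\theta}w^{-\theta}\sum_{\sigma<j}2^{-\eta(j-\sigma)}\,\mathbb E\sum_{z\text{ at time }\sigma}m_z\le CL^d\,r^{1-\theta}w^{-\theta}.$$
By (5), both contributions are at most $CL^dW$. ∎
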